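# Limits of the regular ∗-representation: semidefinite programs whose data generate a small algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk, Pasechnik, and Schrijver reduced symmetric semidefinite programs to a size that depends only on the dimension of the commutant of the symmetry group. For the bounds $\vartheta$ and $\vartheta'$ of a graph, they suggested also using the algebra generated by the adjacency matrix and the all-one matrix. This is known to work if the dimension $d$ of that algebra is at most 3.

We show that it fails from $d=4$ on. Computing $\vartheta$ or $\vartheta'$ for an arbitrary graph reduces to the case $d=4$. For infinitely many $N$-vertex graphs with $d=4$, any semidefinite program with value $\vartheta$, and with coefficients built from rationals and square roots, has size at least $N^{1/4-o(1)}$.

We also compare regular graphs with the same spectrum, and hence the same regular ∗-representation. For $d=4$, the stability number of one can exceed the clique cover number of the other by a factor $N^{1/2-\varepsilon}$, and the exponent $1/2$ is best possible for these two parameters. For $d\le12$, the values of $\vartheta$ can differ by a factor $\Omega(N/\log^{12}N)$, while for each fixed $d$ the factor is $o(N)$.

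## 1. Introduction

This paper starts from a remark of de Klerk, Pasechnik, and Schrijver [11] on the scope of their regular ∗-representation. It builds on constructions of strongly regular graphs due to Wallis [19] and Fon-Der-Flaass [8].

The method of [11] concerns semidefinite programs with an entrywise nonnegative matrix variable. If a permutation group leaves the data invariant, the variable can be taken in the commutant of the group. The commutant is then represented by matrices whose order equals its dimension.

This last step works for every matrix ∗-algebra. The smallest algebra one could hope to use is the one generated by the data, and its dimension can be tiny even if there is no symmetry. Our contribution is to determine when this strengthening of the method breaks down, and by how much.

The test case is proposed in Section 4 of [11]. For a graph $\Gamma$ with adjacency matrix $A$, the bound $\vartheta'$ of [17] is

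$$\vartheta'(\Gamma)=\max\{\operatorname{tr}(JX)\mid X\text{ positive semidefinite},\ X\ge0,\ \operatorname{tr}X=1,\ \operatorname{tr}(AX)=0\},\tag{1}$$

where $J$ is the all-one matrix. Lovász's bound $\vartheta(\Gamma)$ [12] arises if $X\ge 0$ is replaced by the condition that $X$ vanish on the edges. We call the algebra generated by $I$, $A$, and $J$ the *data algebra* of $\Gamma$, and denote its dimension by $d(\Gamma)$. Graphs with small $d(\Gamma)$ are mentioned in [11], in parentheses, as a further field of application.

In Section 3 we show that the graphs with $d(\Gamma)=4$ already encode all graphs. This gives a lower bound on the size of any reduced program whose coefficients are built from rationals and square roots, however that program is found. In Sections 4 and 5 we estimate how much information is lost by passing to the data algebra, first in dimension 4 and then in arbitrary fixed dimension.

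## 2. The data algebra

Graphs are finite and simple, and $N$ denotes the number of vertices. We write $\Gamma+\Gamma'$ for a disjoint union, and $M\Gamma$ for the disjoint union of $M$ copies of $\Gamma$. Let $\alpha$, $\Theta$, and $\bar\chi$ be the stability number, the Shannon capacity, and the clique cover number. Then ([12], [17])

$$\alpha\le\vartheta'\le\vartheta\le\bar\chi\quad\text{and}\quad\alpha\le\Theta\le\vartheta.\tag{2}$$

Write $\Gamma\preceq\Gamma'$ if some map $V(\Gamma)\to V(\Gamma')$ takes distinct nonadjacent vertices to distinct nonadjacent vertices. It is standard that $\vartheta$ and $\vartheta'$ are additive over disjoint unions, and that each of the five parameters $f$ in (2) satisfies

$$f(M\Gamma)=Mf(\Gamma),\qquad\text{and}\qquad f(\Gamma)\le f(\Gamma')\ \text{ if }\Gamma\preceq\Gamma'.\tag{3}$$

The *restricted eigenvalues* of a regular graph are the eigenvalues of $A$ on the orthogonal complement of the all-one vector $\mathbf 1$. The data algebra is spanned by $J$ and the corresponding eigenprojections. So $d(\Gamma)$ is one more than the number of distinct restricted eigenvalues.

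The adjacency matrices of two cospectral regular graphs are conjugate under an orthogonal matrix that fixes $\mathbf 1$. Their data algebras therefore have the same traces and multiplication parameters, and hence the same regular ∗-representation.

If $d(\Gamma)\le3$, the data algebra is spanned by the $\{0,1\}$-matrices $I$, $A$, $J-I-A$. Orthogonal projection onto it then preserves nonnegativity as well as positive semidefiniteness (cf. [10]). So in this case the reduction is valid, and $\vartheta$ and $\vartheta'$ are determined by the spectrum.

We will use two elementary facts. The first follows by comparing the traces of $I$, $A$, and $A^2$.

(4) *If two graphs have equally many vertices and equally many edges, and their spectra agree outside a set of three numbers, then they are cospectral.*

For the second, divide each of two sets into $m$ cells of size $c$, and match the cells of one set with those of the other. The $\{0,1\}$-matrix indicating the pairs of elements in matched cells equals

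$$\tfrac1mJ+cU.\tag{5}$$

Here $U$ is a partial isometry between the spaces of functions, on the two sets, that are constant on cells and have sum 0. That is, $U$ maps one of these spaces isometrically onto the other, and vanishes on its orthogonal complement.

## 3. Dimension four is universal

**Theorem 1.** *For all $n\ge5$ and $1\le\Delta<n$ there are integers $M$ and $N=O(n^2\Delta^4)$ with the following property. Given a graph $F$ with $n$ vertices and maximum degree at most $\Delta$, one can construct in polynomial time a connected regular graph $\Gamma$ on $N$ vertices such that*

$$d(\Gamma)=4\quad\text{and}\quad MF\preceq\Gamma\preceq MF.$$

*The spectrum of $\Gamma$ depends only on $n$ and $\Delta$.*

**Proof.** Let $q$ be the least power of 2 with $q\ge\max\{32,8\Delta\}$. Put $M:=q^2$ and $t:=nM$. Let $h$ be the least power of 3 exceeding $2t$, and put $N:=th$.

I. *We first construct an integer matrix whose zeros describe $MF$.*

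Add a loop at each vertex of $F$, and greedily give the edges and loops a proper edge-colouring with $2\Delta$ colours. The plane $\mathbb F_q^2$ has more than $8\Delta$ lines through 0. Assign four of them, $L_1,\dots,L_4$, to each colour, using no line twice. For each colour choose $a\in L_1\setminus\{0\}$, and define

$$\varphi:=1_{L_1}+1_{L_2}-1_{a+L_3}-1_{a+L_4}.\tag{6}$$

Then $\varphi(0)=2$. The lines $a+L_3$ and $a+L_4$ meet only in $a$, which lies on $L_1$. So all other values of $\varphi$ lie in $\{-1,0,1\}$. The value $-1$ is taken exactly $2q-3$ times, namely on the union of these two lines, except at the two points where they meet $L_2$.

Let $S$ be the symmetric matrix indexed by $V(F)\times\mathbb F_q^2$ defined as follows. If $ij$ is an edge or a loop, the entry at $((i,x),(j,y))$ is $\varphi(x+y)$, where $\varphi$ belongs to the colour of $ij$. All other entries are 0.

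For each additive character $\psi$ of $\mathbb F_q^2$, the space $\mathbb R^{V(F)}\otimes\psi$ is invariant under $S$. If $\psi$ is trivial, $S$ vanishes on this space, since each $\varphi$ has sum 0. Otherwise $\psi$ is trivial on at most one of the chosen lines. Then $\sum_x\varphi(x)\psi(x)$ equals $\pm q$ for at most one colour, and is 0 for the others. As the colouring is proper, it follows that all eigenvalues of $S$ lie in $\{0,\pm q\}$.

Define

$$B:=2J-S.\tag{7}$$

This matrix has entries in $\{0,1,2,3\}$ and row sums $2t$, and its other eigenvalues lie in $\{0,\pm q\}$. Its zeros are exactly the positions $((i,x),(j,x))$ with $i=j$ or $ij\in E(F)$. So they form the diagonal together with the edges of $MF$.

II. *Let $H$ be the graph of the pairs $uv$ with $B_{uv}\in\{1,2\}$. We partition its edges into stars with $M$ edges each* (cf. Tarsi [18]).

The degree of $(i,x)$ in $H$ is $t-(2q-2)(\deg_F(i)+1)$. This is even and independent of $x$, so $M$ divides $|E(H)|$. Moreover, it is at least $t(1-2/q)\ge t/2+2M$.

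Take an Eulerian orientation of $H$. Round each outdegree up or down to a multiple of $M$, keeping the sum unchanged. Let $\varepsilon_v$ be the change at $v$, so that $|\varepsilon_v|<M$ and $\sum_v\varepsilon_v=0$. Each vertex set $T$ is entered by half of the edges in its cut, hence by at least

$$M\min\{|T|,\,t-|T|\}\ \ge\ \sum_{v\in T}\varepsilon_v$$

arcs. By the integer max-flow min-cut theorem we can find a set of arcs whose indegree minus outdegree is $\varepsilon_v$ at each $v$. After reversing these arcs, all outdegrees are multiples of $M$. Grouping the arcs leaving each vertex gives the stars.

III. *We turn $B$ into a graph.*

Let $V$ be a vector space of size $h$ over $\mathbb F_3$. Each vertex $v$ of $H$ lies in fewer than $t\le(h-1)/2$ stars $\sigma$. Give these stars pairwise nonproportional nonzero linear forms $\ell_{v,\sigma}$ on $V$.

Define a graph $\Lambda$ on $V(H)\times V$ as follows. The fibres $\{u\}\times V$ and $\{v\}\times V$ are not joined if $B_{uv}=0$, and are completely joined if $B_{uv}=3$. If $uv$ is an edge of a star $\sigma$ with centre $u$, then

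$$(u,z)\text{ is adjacent to }(v,z')\iff\ell_{u,\sigma}(z)-\ell_{v,\sigma}(z')\in\{0,\dots,B_{uv}-1\}.\tag{8}$$

Let $Y_{v,\sigma}$ be the 2-dimensional space of functions on the fibre of $v$ that depend only on $\ell_{v,\sigma}$ and have sum 0. These spaces are pairwise orthogonal. By (5), the block defined by (8) is $\frac13B_{uv}J\pm\frac h3U$, where $U$ is a partial isometry from $Y_{v,\sigma}$ onto $Y_{u,\sigma}$. So $\Lambda$ has adjacency matrix

$$\tfrac13B\otimes J+\sum_\sigma W_\sigma,\tag{9}$$

where $W_\sigma$ acts on $\bigoplus_{v\in\sigma}Y_{v,\sigma}$. The terms in (9) act on pairwise orthogonal spaces.

Use the maps $\pm U$ to identify the spaces at the leaves of $\sigma$ with the space at its centre. Then $W_\sigma$ becomes $h/3$ times two copies of the adjacency matrix of $K_{1,M}$. So its eigenvalues are $0$ and $\pm qh/3$. By I, the first term of (9) contributes no other restricted eigenvalues. Hence $\Lambda$ is regular of degree $2N/3$, with restricted eigenvalues $0$ and $\pm qh/3$.

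Let $\Gamma$ be the complement of $\Lambda$. Then $d(\Gamma)=4$. It is connected, as its restricted eigenvalues $-1$ and $-1\pm qh/3$ are less than its degree $N/3-1$. By (4), its spectrum does not depend on $F$.

Adjacent vertices of $\Lambda$ lie over a pair with $B_{uv}>0$. So $(v,z)\mapsto v$ shows that $\Gamma\preceq MF$. Conversely, $(u,0)$ and $(v,0)$ are adjacent in $\Lambda$ whenever $B_{uv}>0$. So $v\mapsto(v,0)$ shows that $MF\preceq\Gamma$. ∎

This gives:

**Corollary 1a.** *In Theorem 1, $f(\Gamma)=Mf(F)$ for each $f\in\{\alpha,\Theta,\vartheta',\vartheta,\bar\chi\}$. In particular, for each fixed $\varepsilon\in(0,\frac16)$ it is NP-hard to approximate $\alpha$ within a factor $N^{1/6-\varepsilon}$ on connected regular graphs with four distinct eigenvalues.*

**Proof.** The equality follows from (3). For the second statement take $\Delta=n-1$, so that $N=O(n^6)$. Zuckerman [20] showed that approximating $\alpha(F)$ within $n^{1-\delta}$ is NP-hard for each fixed $\delta\in(0,1)$. ∎

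The reduced programs of [11] have coefficients involving square roots of integers. So let $\mathbb E$ be the field of real numbers obtainable from $\mathbb Q$ by field operations and square roots. Consider programs

$$\inf\Big\{\sum_{i=1}^rc_ix_i\ \Big|\ L_0+\sum_{i=1}^rx_iL_i\text{ positive semidefinite}\Big\},\tag{10}$$

where the $c_i$ lie in $\mathbb E$ and the $L_i$ are symmetric $s\times s$ matrices over $\mathbb E$. Linear constraints are counted as diagonal entries. Some restriction on the coefficients is needed in a lower bound, since otherwise $\vartheta$ itself could be a coefficient.

**Corollary 1b.** *There are infinitely many regular graphs $\Gamma$ with $d(\Gamma)=4$ and $\vartheta(\Gamma)=\vartheta'(\Gamma)$ for which every program (10) with value $\vartheta(\Gamma)$ satisfies $r\log(s+1)=\Omega(N^{1/4})$.*

**Proof.** For an odd prime $p\ge 5$, Lovász [12] showed that the cycle $C_p$ has

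$$\vartheta(C_p)=\theta_p:=\frac{p\cos(\pi/p)}{1+\cos(\pi/p)}.\tag{11}$$

This value is attained by a multiple of the nonnegative matrix with entries $\cos(\pi/p)+\cos((p-1)\pi(i-j)/p)$. So also $\vartheta'(C_p)=\theta_p$.

Let $F$ be the disjoint union of the $C_p$ over all primes $p\equiv3\pmod4$ with $7\le p\le y$. Theorem 1 with $\Delta=2$ gives a graph $\Gamma$ with $N=O(y^4)$ and $\vartheta(\Gamma)=\vartheta'(\Gamma)=M\sum_p\theta_p$.

The number $\theta_p$ generates the real subfield of the $p$th cyclotomic field. These fields are Galois and linearly disjoint. Suppose that an automorphism $\pi$ of their compositum fixes $\sum_p\theta_p$. Then $\pi(\theta_p)-\theta_p$ lies both in $\mathbb Q(\theta_p)$ and in the compositum of the other fields, so it is rational. As its trace is 0, it is 0. Hence $\pi$ is the identity, and $\vartheta(\Gamma)$ has degree

$$D:=\prod_p\frac{p-1}2$$

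over $\mathbb Q$. Since $D$ is odd, and finitely generated subfields of $\mathbb E$ have degree a power of 2, the degree over $\mathbb E$ is also $D$. By the prime number theorem for arithmetic progressions, $\log D=\Omega(y)$.

On the other hand, the feasible set of (10) is defined by $s$ polynomial inequalities of degree at most $s$, given by the coefficients of the characteristic polynomial. Eliminating one block of $r$ quantifiers [1, Theorem 14.16] describes the set of objective values by univariate polynomials over $\mathbb E$ of degree $(s+1)^{O(r)}$. The infimum is a boundary point of that set, so it is a root of a nonzero polynomial among these. Thus $D\le(s+1)^{O(r)}$. ∎

## 4. The exponent in dimension four

Taking $F$ complete and $F$ edgeless in Theorem 1 gives cospectral graphs for which all parameters in (2) differ by a factor $\Omega(N^{1/6})$. We now determine the best exponent for such a simultaneous separation. The upper bound is short.

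**Theorem 2.** *If $\Gamma_1$ and $\Gamma_2$ are cospectral regular graphs with $d(\Gamma_i)=4$, then $\alpha(\Gamma_2)\le(1+\sqrt{2N})\,\bar\chi(\Gamma_1)$.*

**Proof.** Let the complements $\Lambda_1,\Lambda_2$ have degree $k$ and restricted eigenvalues $\lambda_1>\lambda_2>\lambda_3$, with multiplicities $m_1,m_2,m_3$. Then $\lambda_1\ge0>\lambda_3$ and $\sum_im_i\lambda_i^2=k(N-k)$. Let $c$ be the chromatic number of $\Lambda_1$, and $\omega$ the clique number of $\Lambda_2$. We use interlacing and Hoffman's bound $c\ge1+k/|\lambda_3|$ (see [4]).

Suppose first that $\lambda_2\ge0$. Interlacing gives $\omega-1\le m_3\le kN/\lambda_3^2\le(c-1)^2N/k$. As also $\omega-1\le k$, we get $\omega-1\le(c-1)\sqrt N$.

Suppose next that $\lambda_2<0$. The graph $\Lambda_1$ has a stable set of size at least $N/c$. So $N-k\ge N/c$, and interlacing gives $N/c\le m_1+1\le2m_1$. Hence $\lambda_1^2\le2ck(N-k)/N$. The incidence vector of a largest clique of $\Lambda_2$ gives $\omega(\omega-1)\le k\omega^2/N+\lambda_1\omega$. Therefore

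$$\omega\le\frac{(1+\lambda_1)N}{N-k}\le c+\sqrt{\frac{2ckN}{N-k}}\le c+c\sqrt{2k}.\qquad∎$$

The matching construction needs two tools. The first is a case of a theorem of Dukes, Lamken, and Ling [7].

(12) *Fix $b\ge3$. Let $v$ and $w$ be sufficiently large, with $v>bw$, $v\equiv w\equiv1\pmod{b-1}$, and $v(v-1)\equiv w(w-1)\pmod{b(b-1)}$. Let $H$ be a $w$-subset of a $v$-set. Then some family of $b$-subsets covers no pair inside $H$, and covers every other pair exactly once.*

The second is a classical fact on partitions of vector spaces (cf. [2]). In such partitions the zero vector is disregarded.

(13) *Let $Y_0\subseteq Y$ be finite vector spaces over $\mathbb F_2$, and let $j$ divide $\dim Y/Y_0$. If $Y_0=0$ or $\dim Y_0\ge j$, then $Y\setminus Y_0$ can be partitioned into $j$-dimensional subspaces.*

For $Y_0=0$, regard $Y$ as a space over $\mathbb F_{2^j}$. Applying this to $Y/Y_0$ reduces the other case to $Y=Y_0\oplus U$ with $\dim U=j$. Then make $Y_0$ a field, embed $U$ in it, and take the subspaces $\{(cu,u)\mid u\in U\}$ for $c\in Y_0$.

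**Theorem 3.** *For each $\varepsilon>0$ there are infinitely many pairs of cospectral regular graphs $\Gamma_1,\Gamma_2$ with $d(\Gamma_i)=4$ and $\alpha(\Gamma_2)\ge N^{1/2-\varepsilon}\,\bar\chi(\Gamma_1)$.*

**Proof.** Fix an integer $a\ge2$, and put $b:=2^a$ and $e:=a!$. Implied constants may depend on $a$. For a large prime $p$, define the integers

$$v:=b+\frac{b^p-1}{2^p-1},\qquad\lambda:=\frac{b^{ap}-1}{v-b},\qquad h:=b^{ap+1}.\tag{14}$$

Since $2^p-1$ is coprime to $b-1$, we have $v\equiv1\pmod{b-1}$. Also $v\equiv1\pmod b$. Moreover $v^{a+1}\le h=O(v^{a+2})$ and $\lambda=\Theta(h/v)$.

I. *We construct two designs with the same parameters.*

Choose $m$ with $2^m=\Theta(v)$, $b2^m<v$, and

$$2^{m-a}\equiv1\pmod{(2^e-1)\textstyle\prod_{i=1}^a(2^i-1)}.$$

This is possible because the modulus is odd and depends only on $a$. Then $a$ divides $m$. The product formula for binary Gaussian coefficients shows that $2^e-1$ divides ${m-a\brack j}$ for $1\le j<a$. It also shows that the odd number $\lambda_0:={m-1\brack a-1}$ is congruent to 1 modulo $2^e-1$.

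So $\lambda_0$ is coprime to $\kappa:=b^2(2^e-1)$. Since $\lambda_0=O(v^{a-1})=o(\lambda)$, we can write $\lambda=\nu\lambda_0+\mu$, where $1\le\nu\le\kappa$ and $\mu$ is a nonnegative multiple of $\kappa$.

Let $\mathcal F$ be the family of all $a$-dimensional affine subspaces of $H:=\mathbb F_2^m$. It covers each pair in $H$ exactly $\lambda_0$ times. Let $\mathcal S_0\subseteq\mathcal F$ consist of the lines of $H$, regarded as an affine space over $\mathbb F_b$. Let $\mathcal S_1$ be the family given by (12) for $w=2^m$. The multisets

$$\mathcal B_1:=\lambda\mathcal S_0+\lambda\mathcal S_1\qquad\text{and}\qquad\mathcal B_2:=\nu\mathcal F+\mu\mathcal S_0+\lambda\mathcal S_1\tag{15}$$

are both $2$-$(v,b,\lambda)$ designs. Each has $t=O(hv)$ blocks, and each point lies in $r=\lambda(v-1)/(b-1)$ of them.

Let $\mathcal B$ be either design. The size of the intersection of two blocks is 0 or a power of 2. Fix a block $x$, and let $n_j$ be the number of blocks meeting $x$ in $b/2^j$ points. Then

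$$4^j(2^e-1)\text{ divides }n_j\quad\text{and}\quad n_j\le\lambda b^2\qquad(1\le j<a).\tag{16}$$

The inequality holds since these blocks contain a pair of points of $x$. For the divisibility, note that $n_j=0$ unless $\mathcal B=\mathcal B_2$ and $x\in\mathcal F$. In that case $\mu\mathcal S_0$ contributes a multiple of $\kappa$, and $\nu\mathcal F$ contributes $\nu\,2^{j+j^2}{a\brack j}{m-a\brack j}$.

Counting the points and pairs in $x$, and using (14), we also have

$$\sum_{y\in\mathcal B}|x\cap y|\,(b-|x\cap y|)=b(b-1)(r-\lambda)=b\lambda(v-b)=h-b.\tag{17}$$

II. *We distribute linear forms among the blocks meeting $x$.*

Let $V$ be a vector space of size $h$ over $\mathbb F_2$, with dual $V^*$. For $1\le j\le a$, put $g:=b/2^j$. A *$j$-tile* is a disjoint union of $g$ sets $U_1\setminus U_0,\dots,U_g\setminus U_0$. Here $U_0$ is a subspace of $V^*$ of size $g$, and $U_1,\dots,U_g$ are subspaces of size $b$ containing it. So a $j$-tile has $g(b-g)$ elements. We claim:

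(18) *$V^*\setminus\{0\}$ can be partitioned into $n_j$ $j$-tiles for each $j<a$, together with $n_a+1$ $a$-tiles.*

Take a subspace $W\subseteq V^*$ of size $b^2$. By (13), $W\setminus\{0\}$ splits into $a$-tiles. Put $Z:=V^*/W$, whose dimension is a multiple of $a$.

Each $j$-dimensional subspace $Y/W$ of $Z$ yields a partition of $Y\setminus W$ into $4^j$ $j$-tiles. Indeed, take $U_0\subseteq W$ of size $g$, and apply (13) to $W/U_0\subseteq Y/U_0$. This splits $Y\setminus W$ into $b^2/g$ sets $U\setminus U_0$ with $|U|=b$, which we collect in groups of $g$.

Now take $Z_0\subseteq Z$ of codimension $e$. By (13), $Z\setminus Z_0$ splits into $|Z_0|=\Theta(h)$ subspaces of dimension $e$. For any $j\le a$, such a subspace can be split further into $j$-dimensional ones, and then it yields $4^j(2^e-1)/(2^j-1)$ $j$-tiles. By (16), we obtain exactly $n_j$ $j$-tiles for all $j<a$ from $O(\lambda)=o(h)$ of these subspaces. Use the remaining ones, and $Z_0$, for $a$-tiles. By (17), the total number of $a$-tiles is $n_a+1$. This proves (18).

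Do this for every block $x$. We can then assign a $j$-tile $T_{xy}$ to each block $y$ with $|x\cap y|=b/2^j$ (for $1\le j\le a$), and keep one further $a$-tile $T_{xx}$. For fixed $x$, these tiles partition $V^*\setminus\{0\}$.

III. *We define a graph $\Gamma$ on $\mathcal B\times V$, by giving the $V\times V$ blocks $R_{xy}$ of $A+I$.*

Put $R_{xy}:=0$ if $x$ and $y$ are disjoint, and $R_{xy}:=J$ if they are different copies of the same set.

Next suppose that $|x\cap y|=g=b/2^j$ with $j\ge1$. Let $T_{xy}$ be given by $U_0,\dots,U_g$, and $T_{yx}$ by $U'_0,\dots,U'_g$. The values of the forms in $U_0$ divide $V$ into classes $V_1,\dots,V_g$. Each $U_\beta$ divides each class into $2^j$ cells of size $h/b$. Define $V'_1,\dots,V'_g$ and their cells similarly.

For all $\beta,\gamma\in\{1,\dots,g\}$, match the $U_\beta$-cells of $V_\gamma$ with the $U'_\gamma$-cells of $V'_\beta$. As $2^j\ge2$, we can avoid matching two cells that both contain 0. Let $R_{xy}$ indicate the pairs in matched cells, and put $R_{yx}:=R_{xy}^T$.

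Identify each form $\ell$ with the character $(-1)^\ell$. Consider the functions that are supported on $V_\gamma$, are constant on its $U_\beta$-cells, and have sum 0. For fixed $\beta$, the orthogonal sum of these spaces over $\gamma$ is the span of the characters in $U_\beta\setminus U_0$. So by (5),

$$R_{xy}=\tfrac gbJ+\tfrac hbQ_{xy},$$

where $Q_{xy}$ is a partial isometry from the span of $T_{yx}$ onto the span of $T_{xy}$.

Finally, $T_{xx}$ divides $V$ into $b$ cells. Arrange them in pairs, and let $R_{xx}$ be 0 between the two cells of each pair and 1 elsewhere. Then $R_{xx}$ is symmetric with diagonal 1, and $R_{xx}=\frac{b-1}bJ+\frac hbQ_{xx}$, where $Q_{xx}$ is a partial isometry from the span of $T_{xx}$ onto itself.

With $G_{xy}:=|x\cap y|$, we thus have

$$A+I=\tfrac1b(G-I)\otimes J+\tfrac hbQ.\tag{19}$$

The symmetric matrix $Q$ vanishes on the functions that are constant on each fibre $\{x\}\times V$. By (18), it is an isometry on their orthogonal complement. The eigenvalues of $G$ are $br$ (once, on $\mathbf 1$), $r-\lambda$, and 0. So $\Gamma$ is regular, and the restricted eigenvalues of $A+I$ are among $(r-\lambda-1)h/b$ and $\pm h/b$. By (4), the graphs $\Gamma_1,\Gamma_2$ obtained from $\mathcal B_1,\mathcal B_2$ are cospectral.

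In $\Gamma_1$, the fibres over all copies of one block are covered by $b$ cliques, each consisting of one $T_{xx}$-cell from each fibre. So $\bar\chi(\Gamma_1)\le v^2$. In $\Gamma_2$, take the vertex $(x,0)$ for one copy $x$ of each member of $\mathcal F$. These vertices form a stable set, so $\alpha(\Gamma_2)\ge|\mathcal F|=\Omega(v^{a+1})$. Since $N=th=O(v^{2a+5})$, we get

$$\alpha(\Gamma_2)/\bar\chi(\Gamma_1)=\Omega\big(N^{(a-1)/(2a+5)}\big).$$

In particular $\vartheta(\Gamma_1)\ne\vartheta(\Gamma_2)$, so $d(\Gamma_i)$ is not less than 4. Taking $a$ large proves the theorem. ∎

## 5. Bounded dimension

With a few more eigenvalues, the exponent $1/2$ can be raised to 1. The tool is a way to round a fractional matrix to a graph that creates at most three new eigenvalues, however many different entries the matrix has.

**Lemma.** *Let $b=2^r$ with $r\ge1$. Let $P$ be a symmetric $t\times t$ matrix with zero diagonal and entries in $\{0,\frac1b,\dots,1\}$. Let $h$ be divisible by a power of 2 that is at least $tb^3$. Then there is a graph with $t$ fibres of size $h$ and adjacency matrix $P\otimes J+W$, where $W(I\otimes J)=0$ and all eigenvalues of $W$ lie in $\{0,\pm h/b\}$.*

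In particular, there are no edges between fibres $u$ and $v$ if $P_{uv}=0$.

**Proof.** We may assume that $h$ is a power of 2, since afterwards we can replace all vertices by stable sets of equal size. Let $V$ be a vector space of size $h$ over $\mathbb F_2$.

For each $\gamma\in\mathbb Z_t$ and each word $\omega$ over $\{+,-\}$ of length less than $r$, we choose a character $\psi_{\gamma,\omega}$ of $V$, treating shorter words first. Let $X_{\gamma,\omega}$ be the coset of $\psi_{\gamma,\omega}$ modulo the group generated by the $\psi_{\gamma,\omega'}$ with $\omega'$ a proper prefix of $\omega$.

We can make these cosets pairwise disjoint, and disjoint from the trivial character. Indeed, at each step at most $tb^2$ characters must be avoided, and the group has at most $b/2$ elements. So fewer than $h$ choices are excluded. It follows that $|X_{\gamma,\omega}|=2^{|\omega|}$.

Fix $\gamma$ and drop it from the notation. Define $\{0,1\}$-functions on $V$ by $\iota_\emptyset:=1$ and $\iota_{\omega\pm}:=\iota_\omega(1\pm\psi_\omega)/2$. For each $k$, those with $|\omega|=k$ have sum 1. Given $g\in\{0,\dots,b\}$, put $g_\emptyset:=g$, $g_{\omega+}:=\lceil g_\omega/2\rceil$, and $g_{\omega-}:=\lfloor g_\omega/2\rfloor$. Let

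$$f_k:=2^{k-r}\sum_{|\omega|=k}g_\omega\iota_\omega.$$

Then $f_0=g/b$, the function $f_r$ is $\{0,1\}$-valued, and

$$f_{k+1}-f_k=2^{k-r}\sum_{|\omega|=k}(g_{\omega+}-g_{\omega-})\,\psi_\omega\iota_\omega.\tag{20}$$

Here $g_{\omega+}-g_{\omega-}\in\{0,1\}$, and $2^k\psi_\omega\iota_\omega$ is a signed sum of the characters in $X_\omega$. So $f_r-g/b$ is $1/b$ times a signed sum of distinct characters from $\bigcup_\omega X_{\gamma,\omega}$.

Index $P$ by $\mathbb Z_t$. Join $(u,z)$ and $(v,z')$ if $f_r(z+z')=1$, where $f_r$ is formed with $\gamma=u+v$ and $g=bP_{uv}$. A nontrivial character $\psi$ occurs for at most one $\gamma$. So the adjacency matrix acts on $\mathbb R^t\otimes\psi$ as a symmetric matrix with at most one nonzero entry in each row, equal to $\pm h/b$. For trivial $\psi$ it acts as $hP$. ∎

**Theorem 4.** *There are infinitely many pairs of cospectral regular graphs $\Gamma_1,\Gamma_2$ with $d(\Gamma_i)\le12$,*

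$$\bar\chi(\Gamma_1)=O(\log^2N),\qquad\text{and}\qquad\alpha(\Gamma_2)=\Omega(N/\log^{10}N).$$

**Proof.** We construct the complements. Write $\sim$ for cospectrality and $\times$ for the tensor product of graphs. Let $\Lambda[c]$ arise from $\Lambda$ by replacing each vertex by a stable set of size $c$.

For $s\ge2$ we have the following relation between $s^2$-regular graphs:

$$K_{s^2+1}+(K_{s+1}\times K_{s+1})+K_{s^2,s^2}\ \sim\ (K_{s^2+1}\times K_2)+2K_{s+1}[s].\tag{21}$$

Indeed, on both sides the eigenvalues $s^2,\,-s^2,\,1,\,-1,\,-s,\,0$ have multiplicities $3,\,1,\,s^2,\,s^2,\,2s,\,2s^2-2$. The left side contains a large clique. It remains to trade the last term on the right for a graph of small chromatic number.

Let $w$ be a large power of 2, and let $R=3^i$ be the least power of 3 exceeding $2w$. Take an $i\times w$ matrix over $\mathbb F_3$ with pairwise nonproportional nonzero columns. By the minimality of $R$ it has rank $i$, so its rows generate a code $\mathcal C\subseteq\mathbb F_3^w$ with $R$ words. In each coset of $\mathcal C$, any two coordinates show all pairs of symbols equally often.

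Choose $s=2^ws_0$, with $1\le s_0<R$, such that $R$ divides $s+1$. Then $s+1\le3^w$. Let $D$ be the Hamming distance matrix of a union of $(s+1)/R$ distinct cosets of $\mathcal C$. Let $D'$ be that of $(s+1)/R$ copies of $\mathcal C$ itself. Both matrices have row sums $2w(s+1)/3$. On $\mathbf 1^\perp$ both have the eigenvalue $-(s+1)/3$ with multiplicity $2w$, coming from the functions of a single coordinate, and otherwise only the eigenvalue 0.

Let $K:=J-I$, of order $s+1$. Put $T:=K-D/w$, $T':=K-D'/w$, and $\theta:=(w+1)/w$. Define

$$P:=I\otimes K-\theta\Big(I-\frac{J}{2w+2}\Big)\otimes T,\qquad P':=I\otimes K-\theta\Big(I-\frac{J}{w+1}\Big)\otimes T',\tag{22}$$

where the first factors have order $2w+2$ and $w+1$ respectively.

The diagonal blocks of $P$ are $K-(1+\frac1{2w})T$, and its other blocks are $T/(2w)$. The diagonal blocks of $P'$ are $D'/w$, and its other blocks are $T'/w$. The words indexing $D$ are distinct, so the entries of $T$ lie in $[0,1-\frac1w]$. Hence $P$ and $P'$ satisfy the conditions of the Lemma with $b:=2w^2$. Both have row sums $s$.

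The spectrum of $P$ consists of that of $K$ and $2w+1$ copies of that of $K-\theta T$. The spectrum of $P'$ consists of that of $K$ and $w$ copies of that of $K-\theta T'$. Moreover, $K-\theta T$ and $K-\theta T'$ have the same spectrum, with at most three distinct values. So the direct sum of $w+1$ copies of $K$ and $w$ copies of $P$ is cospectral with the direct sum of $2w+1$ copies of $P'$.

Let $\tau=O(w^8)$ be the least power of 2 with $\tau\ge(2w+2)Rb^3$, and put $h:=s\tau$. Then $h$ is divisible by $2^w\tau\ge(2w+2)(s+1)b^3$. So the Lemma turns $P$ and $P'$ into $sh$-regular graphs $Y$ and $Y'$. By (4),

$$(w+1)K_{s+1}[h]+wY\ \sim\ (2w+1)Y'.\tag{23}$$

Combining (21) and (23), the $sh$-regular graphs

$$\begin{aligned}\Lambda_1&:=(w+1)(K_{s^2+1}\times K_2)[\tau]+(4w+2)Y',\\ \Lambda_2&:=(w+1)\big(K_{s^2+1}+(K_{s+1}\times K_{s+1})+K_{s^2,s^2}\big)[\tau]+2wY\end{aligned}$$

are cospectral. Their eigenvalues are among $\pm sh$, $\pm\tau$, $\pm h/b$, $0$, $-h$, and the three eigenvalues of $h(K-\theta T')$. These are at most eleven numbers, so the complements $\Gamma_i$ have $d(\Gamma_i)\le12$.

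Colour each fibre of $Y'$ by its diagonal block in (22) together with its word in $\mathcal C$. This colouring is proper, as the diagonal blocks are $D'/w$. So $\Lambda_1$ has chromatic number at most $(w+1)R=O(w^2)$. The graph $\Lambda_2$ has a clique of size $s^2+1$. Since $N=O(w^{10}s^2)$ and $w\le\log_2N$, the theorem follows. ∎

The logarithmic factors cannot be removed altogether, in any fixed dimension.

**Theorem 5.** *Fix $d$. If $\Gamma_1,\Gamma_2$ are cospectral graphs with at most $d$ distinct eigenvalues, then $\vartheta(\Gamma_2)/\vartheta'(\Gamma_1)=o(N)$ as $N\to\infty$.*

**Proof.** Otherwise there are a constant $c$ and a sequence of pairs with $N\to\infty$, $\vartheta'(\Gamma_1)\le c$, and $\vartheta(\Gamma_2)\ge N/c$. We may assume that each of the distinct eigenvalues, divided by $N$, converges.

For either graph write $A=L+W$, where $L$ is the spectral part belonging to the nonzero limits. Then $\|W\|=o(N)$, and $\operatorname{tr}L$ is the same for both graphs. The rank of $L$ is bounded, as $\operatorname{tr}A^2\le N^2$. By the eigenvalue equation, the unit eigenvectors occurring in $L$ have entries $O(N^{-1/2})$.

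So the entries of $L$ are bounded. Moreover, for fixed $\varepsilon>0$ we can divide the vertices into a bounded number of cells $T$ such that the entries of each principal submatrix $L[T]$ differ by at most $\varepsilon$. Let $p_T$ be the average diagonal entry of $L[T]$.

Call $T$ *large* if $\varepsilon|T|\ge\|W\|+1$. The other cells cover $o(N)$ vertices. For large $T$, both $A[T]-p_TJ$ and $A[T]+I-p_TJ$ have norm at most $2\varepsilon|T|$. In particular, $p_T\le1+2\varepsilon$.

Let $T$ be a large cell of $\Gamma_1$ with $p_T<1$, and put $X:=J-I-A[T]+2\varepsilon|T|I$. Then $X$ is nonnegative and vanishes on the edges, and $X-(1-p_T)J$ is positive semidefinite. Normalizing $X$ in (1) gives $c\ge(1-p_T)/(2\varepsilon)$. Hence

$$\operatorname{tr}L\ge(1-2c\varepsilon)N-o(N).$$

It follows that in $\Gamma_2$ the large cells with $p_T<\frac12$ cover at most $4(c+1)\varepsilon N+o(N)$ vertices. Let $T$ be a large cell with $p_T\ge\frac12$, and let $X$ be feasible for $\vartheta(\Gamma_2[T])$. Then

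$$0=\operatorname{tr}(A[T]X)\ge\tfrac12\operatorname{tr}(JX)-2\varepsilon|T|,$$

so $\vartheta(\Gamma_2[T])\le4\varepsilon|T|$. Deleting the edges between cells does not decrease $\vartheta$. Therefore $\vartheta(\Gamma_2)\le4(c+2)\varepsilon N+o(N)$, which is a contradiction for small $\varepsilon$. ∎

## 6. Concluding remarks

We compare the results with earlier work. The theorems of [11] concern the commutant, and are not affected. They have been extended to coherent algebras by de Klerk, Dobre, and Pasechnik [10], and to Jordan algebras by Permenter and Parrilo [13] and Brosch and de Klerk [3]; see [5] for the case of $\vartheta$. To handle entrywise constraints, these methods impose conditions on the entrywise structure of the algebra. Corollary 1b shows that a bound on the dimension of the data algebra cannot replace such conditions.

It was known that cospectral graphs can have different values of $\vartheta$. Sason [15], [16] gave infinite families of such pairs that also agree in several other spectra and parameters. What is new here is that arbitrary graphs can be encoded in dimension 4, and the size of the gaps in bounded dimension.

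Regular graphs with four eigenvalues were studied systematically by van Dam [6]. The idea of joining fibres by matching cells of pairwise independent partitions is due to Wallis [19] and Fon-Der-Flaass [8], and Kabanov [9] used it for divisible design graphs. The stars in Theorem 1 and the tiles in Theorem 3 adapt it so that blocks of different densities, or of a different scale, produce the same eigenvalues. The Fourier computation in the Lemma is the familiar one for parity decision trees.

Every graph is an induced subgraph of a strongly regular graph (see [8]), but that gives no control over $\vartheta$. In contrast, Theorem 1 gives a retraction of the complement of $\Gamma$ onto the complement of $MF$. For three eigenvalues nothing of this kind is possible: Roberson [14] showed that a primitive strongly regular graph either is a core or has a complete core.

Two questions remain. Theorem 2 bounds $\alpha(\Gamma_2)/\bar\chi(\Gamma_1)$ only. For $\vartheta(\Gamma_2)/\vartheta(\Gamma_1)$ in dimension 4, Theorem 3 shows that the exponent is at least $1/2$, and we do not know whether it is larger. Secondly, the least dimension in which $\alpha(\Gamma_2)/\bar\chi(\Gamma_1)$ can be $N^{1-o(1)}$ for cospectral regular graphs lies between 5 and 12, and we have not determined it.

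## References

[1] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, second edition, Springer, Berlin, 2006.

[2] A. Beutelspacher, Partitions of finite vector spaces: an application of the Frobenius number in geometry, *Archiv der Mathematik* 31 (1978) 202–208.

[3] D. Brosch, E. de Klerk, Jordan symmetry reduction for conic optimization over the doubly nonnegative cone: theory and software, arXiv:2001.11348.

[4] A.E. Brouwer, W.H. Haemers, *Spectra of Graphs*, Springer, New York, 2012.

[5] M.K. de Carli Silva, G. Coutinho, C. Godsil, D.E. Roberson, Algebras, graphs and thetas, arXiv:1910.06260.

[6] E.R. van Dam, Regular graphs with four eigenvalues, *Linear Algebra and its Applications* 226–228 (1995) 139–162.

[7] P.J. Dukes, E.R. Lamken, A.C.H. Ling, An existence theory for incomplete designs, *Canadian Mathematical Bulletin* 59 (2016) 287–302.

[8] D.G. Fon-Der-Flaass, New prolific constructions of strongly regular graphs, *Advances in Geometry* 2 (2002) 301–306.

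[9] V.V. Kabanov, New versions of the Wallis–Fon-Der-Flaass construction to create divisible design graphs, *Discrete Mathematics* 345 (2022) 113054.

[10] E. de Klerk, C. Dobre, D.V. Pasechnik, Numerical block diagonalization of matrix ∗-algebras with application to semidefinite programming, *Mathematical Programming* 129 (2011) 91–111.

[11] E. de Klerk, D.V. Pasechnik, A. Schrijver, Reduction of symmetric semidefinite programs using the regular ∗-representation, *Mathematical Programming* 109 (2007) 613–624.

[12] L. Lovász, On the Shannon capacity of a graph, *IEEE Transactions on Information Theory* 25 (1979) 1–7.

[13] F. Permenter, P.A. Parrilo, Dimension reduction for semidefinite programs via Jordan algebras, *Mathematical Programming* 181 (2020) 51–84.

[14] D.E. Roberson, Homomorphisms of strongly regular graphs, *Algebraic Combinatorics* 2 (2019) 481–497.

[15] I. Sason, Observations on graph invariants with the Lovász ϑ-function, *AIMS Mathematics* 9 (2024) 15385–15468.

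[16] I. Sason, Connected irregular cospectral graphs with distinct Lovász numbers, arXiv:2609.10884.

[17] A. Schrijver, A comparison of the Delsarte and Lovász bounds, *IEEE Transactions on Information Theory* 25 (1979) 425–429.

[18] M. Tarsi, On the decomposition of a graph into stars, *Discrete Mathematics* 36 (1981) 299–304.

[19] W.D. Wallis, Construction of strongly regular graphs using affine designs, *Bulletin of the Australian Mathematical Society* 4 (1971) 41–49.

[20] D. Zuckerman, Linear degree extractors and the inapproximability of max clique and chromatic number, *Theory of Computing* 3 (2007) 103–128.
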